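# Distributed Nonsmooth Convex Optimization Using Derivative Feedback on a Dominating Set

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the distributed proximal algorithm of Zeng and Chen, every agent uses derivative feedback. This paper determines which agents have to. The graph is undirected and connected, and each cost is a $C^2$ convex function plus a closed convex function. A KKT pair is assumed to exist, and trajectories start in the domain of the costs. We prove that some choice of edge weights makes the algorithm converge for all such problems, in all dimensions, if and only if the agents with feedback form a dominating set. The weights are explicit and do not depend on the costs. The proof uses a necessary and sufficient convergence test that holds for every positive semi-definite feedback gain.**

***Index Terms*— Nonsmooth convex optimization, derivative feedback, partial damping, dominating set, continuous-time algorithm.**

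## I. Introduction

Primal-dual flows are a basic tool for optimization over networks. Without strict convexity they may oscillate forever, so a damping mechanism is usually added. Examples are augmentation of the Lagrangian [2], stable zeros in the integrators [3], and auxiliary variables [4].

Zeng and Chen [1] handled nonsmooth costs with a proximal operator and obtained damping by feeding the primal velocity into the multiplier equation. They proved convergence when every agent applies this feedback with unit gain. Centorrino et al. [5] introduced scalar proportional and integral gains into the same flow, and proved global convergence for equal gains and a strongly convex smooth term. In both works the feedback acts on every constraint.

It is natural to ask *where* the feedback is needed, and two lines of work bear on this. Holding and Lestas [6] showed that the limiting solutions of projected saddle flows of $C^2$ functions solve a linear equation on a face of the constraint set. You and Mallada [4] gave a sufficient condition for convergence based on observability. Separately, Koerts et al. [7] studied second-order networks with damped and undamped nodes, and showed that damping a zero forcing set gives stability for all parameter values. In our question the weights are chosen first and the costs afterwards. A nonsmooth cost can confine an agent to any subspace, so one choice of weights has to damp a continuum of constrained oscillators.

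The contributions are as follows. Throughout, a KKT pair exists and the initial point lies in the domain of the cost.

Firstly, for the flow of [1] with any positive semi-definite gain matrix, we give a necessary and sufficient condition for convergence. It is a linear-algebraic condition on two subspaces determined by the problem.

Secondly, on a connected undirected graph, we prove that weights which work for all costs and all dimensions exist exactly when every agent either uses feedback or has a neighbor that does. Agents whose costs are known to be strictly convex are exempt from this requirement. Thus, with suitable weights, at most half of the agents need feedback, and one agent suffices on a complete graph.

Finally, we show that with a dominating set, almost all weights work for each fixed problem. However, already for three agents with variables in $\mathbb R^2$, there is an open set of weights each of which fails on some problem. Hence the uniform result is not a genericity statement.

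Section II collects preliminaries. Section III presents the algorithm and the convergence test. Section IV solves the placement problem, and Section V concludes.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\operatorname{ri}$ for the relative interior, and $\mathbf e_j$ for the $j$th unit vector. For a block vector $d$ and an index set $I$, $d_I$ is the vector of blocks $d_i$, $i\in I$.

Let $g$ be proper, closed and convex. Then
$$p=\operatorname{prox}_g(v)\iff v-p\in\partial g(p). \tag{1}$$
The envelope $e_g(v)=\min_p\{g(p)+\frac12\|p-v\|^2\}$ is $C^1$ with gradient $v-\operatorname{prox}_g(v)$. In particular, $g\circ\operatorname{prox}_g$ is continuous. If a sum of convex functions is finite and affine on an open segment, then each term is affine there and has a constant subdifferential along the segment. See [8] for the convex analysis used below.

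For points $a,c$ of a convex set $C$, write $c\preceq a$ if $a=\alpha c+(1-\alpha)c'$ for some $\alpha\in(0,1)$ and $c'\in C$. This relation is transitive. It holds whenever $c\in C'$ and $a\in\operatorname{ri}C'$ for some convex $C'\subset C$.

*Lemma 2.1:* If a probability measure has compact support $\Sigma\subset C$ and mean $a$, then $c\preceq a$ for all $c\in\Sigma$.

*Proof:* It suffices to show that $a\in\operatorname{ri}\operatorname{conv}\Sigma$. Otherwise some affine function vanishes at $a$, is nonnegative on $\Sigma$, and is positive somewhere on $\Sigma$. Its integral would be both zero and positive. ■

We also use the Krylov–Bogolyubov construction [9].

*Lemma 2.2:* Let $z(t)$, $t\ge0$, be a bounded trajectory of a locally Lipschitz vector field. Along some sequence $t_k\to\infty$, the measures $t_k^{-1}\int_0^{t_k}\delta_{z(t)}\,dt$ converge weakly to an invariant probability measure. Its support is compact, is positively invariant, and consists of limit points of $z(t)$.

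## III. Optimization Algorithm With a General Feedback Gain

### A. Problem Description

Consider
$$\min_{x\in\mathbb R^\ell}\ \Phi(x):=f(x)+g(x),\qquad Ax=b. \tag{2}$$

*Assumption 3.1:* The function $f:\mathbb R^\ell\to\mathbb R$ is convex and $C^2$, and $g$ is proper, closed and convex. There is a KKT pair, that is, a solution of
$$-A^{\mathrm T}\lambda^*\in\partial\Phi(x^*),\qquad Ax^*=b. \tag{3}$$

The KKT pairs are the saddle points of the Lagrangian. They form a product $X^*\times\Lambda^*$ of convex sets, where $X^*$ is the solution set of (2).

Fix $x^\circ\in\operatorname{ri}X^*$ and $\lambda^\circ\in\operatorname{ri}\Lambda^*$, and put $v^\circ=-A^{\mathrm T}\lambda^\circ$. Define the closed convex sets
$$C_1=\{x:v^\circ\in\partial\Phi(x)\},\qquad C_2=\partial\Phi(x^\circ)$$
and the subspaces
$$\mathcal T=\{d:\ x^\circ\pm td\in C_1\text{ for some }t>0\},$$
$$\mathcal N=\{w:\ v^\circ\pm tw\in C_2\text{ for some }t>0\}.$$
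Monotonicity of $\partial\Phi$ gives $\mathcal T\perp\mathcal N$. Since $C_1$ is the set of minimizers of $\Phi(x)-v^{\circ\mathrm T}x$, a vector $d$ lies in $\mathcal T$ exactly when $t\mapsto\Phi(x^\circ+td)$ is finite and affine near $t=0$. Thus $\mathcal T$ consists of flat directions of the cost, and $\mathcal N$ consists of directions in which its subgradient can vary.

### B. Optimization Algorithm

For a symmetric positive semi-definite matrix $K$, consider
$$\dot x=\operatorname{prox}_g\big[x-\nabla f(x)-A^{\mathrm T}\lambda\big]-x, \tag{4a}$$
$$\dot\lambda=Ax-b+KA\dot x, \tag{4b}$$
with $x(0)\in\operatorname{dom}g$ and $\lambda(0)$ arbitrary. The algorithm of [1] is the case $K=I$. The vector field is locally Lipschitz, and by (1) its equilibria are the KKT pairs. We call (4) *convergent* if every such trajectory tends to a KKT pair.

Put $\mu=\lambda-K(Ax-b)$ and $F(x)=f(x)+\frac12(Ax-b)^{\mathrm T}K(Ax-b)$. Then (4) becomes
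$$\dot x=\operatorname{prox}_g\big[x-\nabla F(x)-A^{\mathrm T}\mu\big]-x,\qquad \dot\mu=Ax-b. \tag{5}$$
We regard the following quantities as continuous functions of the state $(x,\mu)$:
$$p=x+\dot x,\qquad u=-\dot x-\nabla F(x)-A^{\mathrm T}\mu\in\partial g(p). \tag{6}$$

### C. Convergence Analysis

A *hidden mode* is a pair $d\ne0$, $\omega>0$ such that
$$d\in\mathcal T,\qquad A^{\mathrm T}Ad-\omega^2d\in\mathcal N,\qquad KAd=0. \tag{7}$$
Since $\mathcal T\perp\mathcal N$, a hidden mode satisfies $\|Ad\|=\omega\|d\|>0$.

*Theorem 3.1:* Let Assumption 3.1 hold.

(i) Every trajectory of (4) with $x(0)\in\operatorname{dom}g$ exists for all $t\ge0$ and is bounded.

(ii) If there is no hidden mode, then (4) is convergent.

(iii) If there is a hidden mode, then (4) has a nonconstant periodic trajectory in $\operatorname{dom}g$.

*Proof:* (i) The Lyapunov function of [1] uses a cancellation that requires $K=I$. We combine a squared distance with a version of Fukushima's gap function [10], an idea used for projected dynamics in [11].

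Let $\dot\gamma=g(p)-\gamma$ with $\gamma(0)=g(x(0))$. Since $\dot x=p-x$, Jensen's inequality gives $\gamma\ge g(x)$. Hence, by (6),
$$D:=\gamma-g(p)+u^{\mathrm T}\dot x\ \ge\ g(x)-g(p)-u^{\mathrm T}(x-p)\ \ge\ 0.$$
Put $w=\nabla F(x)+A^{\mathrm T}\mu$ and
$$\Psi=e_g(x-w)-\tfrac12\|w\|^2=g(p)-u^{\mathrm T}\dot x-\tfrac12\|\dot x\|^2.$$
Since $\nabla e_g(x-w)=u$, we have $\dot\Psi=u^{\mathrm T}\dot x+\dot x^{\mathrm T}\dot w$. Define
$$W=\gamma-\Psi+\tfrac12\|Ax-b\|^2=D+\tfrac12\|\dot x\|^2+\tfrac12\|Ax-b\|^2\ge0.$$
Using $\dot w=\nabla^2F(x)\dot x+A^{\mathrm T}(Ax-b)$, we obtain
$$\dot W=-D-\dot x^{\mathrm T}\nabla^2F(x)\dot x\le-D. \tag{8}$$

For a KKT pair $(x^*,\lambda^*)$, let $u^*=-\nabla f(x^*)-A^{\mathrm T}\lambda^*\in\partial g(x^*)$ and
$$E=\tfrac12\|x-x^*\|^2+\tfrac12\|\mu-\lambda^*\|^2.$$
Let $R=R_1+R_2+R_3$, where
$$\begin{aligned}
R_1&=(x-x^*)^{\mathrm T}(\nabla F(x)-\nabla F(x^*)),\\
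R_2&=g(x)-g(x^*)-u^{*\mathrm T}(x-x^*),\\
R_3&=g(x^*)-g(p)-u^{\mathrm T}(x^*-p).
\end{aligned}$$
These are nonnegative lower semi-continuous functions of the state. By (5) and (6),
$$\begin{aligned}\dot E&=-R_1-(u-u^*)^{\mathrm T}(x-x^*)\\&=-R+g(x)-g(p)+u^{\mathrm T}\dot x\ \le\ -R+D.\end{aligned}$$
Together with (8), this gives
$$\dot E+\dot W\le-R. \tag{9}$$
Thus the trajectory is bounded and global, and $\int_0^\infty R\,dt<\infty$. Both $W$ and $E+W$ are nonnegative and nonincreasing. Therefore $E(t)$ has a limit for every KKT pair.

(ii) By the last statement, it suffices to find one limit point that is a KKT pair, since $E$ for that pair then tends to zero. This is Opial's argument.

Take $(x^*,\lambda^*)=(x^\circ,\lambda^\circ)$. Let $m$ be a measure given by Lemma 2.2 for (5), and let $\Sigma$ be its support. Since $R$ is lower semi-continuous and integrable along the trajectory, $\int R\,dm=0$. The set $\{R>0\}$ is open, so $R=0$ on $\Sigma$.

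On $\Sigma$, the equality $R_1=0$ gives $\nabla f(x)=\nabla f(x^\circ)$ and $KA(x-x^\circ)=0$. The equalities $R_2=R_3=0$ give $u^*\in\partial g(x)$ and $u\in\partial g(x^\circ)$. Hence, on $\Sigma$,
$$x\in C_1,\qquad v:=-\dot x-A^{\mathrm T}\mu\in C_2.$$

Let $\bar x,\bar\mu,\bar v$ be the means of $x,\mu,v$ under $m$. The trajectory is bounded, so $\dot x$ and $\dot\mu$ have mean zero. Thus $A\bar x=b$ and $\bar v=-A^{\mathrm T}\bar\mu$. Since $\bar x\in C_1$ and $\bar v\in C_2$, it follows that $\bar x\in X^*$ and $\bar\mu\in\Lambda^*$.

By Lemma 2.1 and the choice of $(x^\circ,\lambda^\circ)$, at each point of $\Sigma$ we have $x\preceq\bar x\preceq x^\circ$ in $C_1$ and $v\preceq\bar v\preceq v^\circ$ in $C_2$. Therefore $x-x^\circ\in\mathcal T$ and $v-v^\circ\in\mathcal N$ on $\Sigma$.

Now follow a trajectory in $\Sigma$ and put $\xi=x-x^\circ$. Then
$$\xi\in\mathcal T,\qquad \dot\xi+A^{\mathrm T}(\mu-\lambda^\circ)\in\mathcal N,\qquad KA\xi=0.$$
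Let $P$ be the orthogonal projector onto $\mathcal T$. We get $\dot\xi=-PA^{\mathrm T}(\mu-\lambda^\circ)$, so $\xi$ is $C^2$, and
$$\ddot\xi=-PA^{\mathrm T}AP\xi,\qquad \ddot\xi+A^{\mathrm T}A\xi\in\mathcal N.$$
Since $\xi$ is bounded, it is a finite sum
$$\xi(t)=\xi_0+\sum_{\omega>0}(d_\omega\cos\omega t+d'_\omega\sin\omega t)$$
with coefficients in $\mathcal T$ and $A\xi_0=0$. By linear independence of the trigonometric functions, each $d_\omega$ and $d'_\omega$ satisfies (7). There is no hidden mode, so all of them vanish. Hence $\dot x=0$ and $\dot\mu=0$, and this point of $\Sigma$ is a KKT pair.

(iii) Given a hidden mode and a small $\varepsilon>0$, set
$$x(t)=x^\circ+\varepsilon d\cos\omega t,\qquad \lambda(t)=\lambda^\circ+\varepsilon\omega^{-1}Ad\sin\omega t.$$
Equation (4b) holds because $KAd=0$. By (7),
$$-\dot x-A^{\mathrm T}\lambda=v^\circ-\varepsilon\omega^{-1}(A^{\mathrm T}Ad-\omega^2d)\sin\omega t\in\partial\Phi(x^\circ).$$
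The points $x$ and $x+\dot x$ lie in an open segment through $x^\circ$ on which $\Phi$ is affine. Hence $\nabla f(x)=\nabla f(x^\circ)$ and $\partial g(x+\dot x)=\partial g(x^\circ)$. By (1), equation (4a) holds. ■

*Remark 3.1:* The reduction to a linear oscillator on a face follows the picture developed in [6]. There the function is $C^2$ and the proof rests on nonexpansiveness of the flow. Here $g$ is any proper closed convex function, nonexpansiveness is not used, and the subspace $\mathcal N$ makes the test exact. For $K=I$, the theorem in [1] also allows $x(0)\notin\operatorname{dom}g$, which we do not treat. ♦

*Remark 3.2:* Every positive definite $K$ excludes hidden modes. Without further structure, no constraint can be left undamped. Indeed, suppose that $KAd=0\ne Ad$, and take $f=0$, $b=0$, $g=\operatorname{dist}(\cdot,\mathbb Rd)$. With $(x^\circ,\lambda^\circ)=(0,0)$ we have $\mathcal T=\mathbb Rd$ and $\mathcal N=\mathcal T^\perp$, so $d$ is a hidden mode. The savings in the next section come from separability of the cost. ♦

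## IV. Placement of Feedback in Distributed Optimization

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with maximum degree $\Delta$. Each edge has a weight $a_{ij}=a_{ji}>0$, and $a_{ij}=0$ for non-edges. Let $L_n$ be the weighted Laplacian and $L=L_n\otimes I_q$. The agents solve
$$\min_{x_1,\dots,x_n\in\mathbb R^q}\ \sum_{i=1}^n f^i(x_i)+g^i(x_i),\qquad Lx=0. \tag{10}$$

*Assumption 4.1:* Each $f^i$ is convex and $C^2$, each $g^i$ is proper, closed and convex, and (10) has a KKT pair.

The kernel and range of $L$ do not depend on the weights, so neither does this assumption.

Let $S\subset\mathcal V$ be the set of agents with feedback. Take gains $k_i>0$ for $i\in S$ and $k_i=0$ otherwise, and consider
$$\dot x_i=\operatorname{prox}_{g^i}\Big[x_i-\nabla f^i(x_i)-\sum_ja_{ij}(\lambda_i-\lambda_j)\Big]-x_i, \tag{11a}$$
$$\dot\lambda_i=\sum_ja_{ij}\big[x_i-x_j+k_i(\dot x_i-\dot x_j)\big], \tag{11b}$$
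with $x_i(0)\in\operatorname{dom}g^i$. This is (4) with $A=L$, $b=0$ and $K=\operatorname{diag}(k_i)\otimes I_q$. The distributed algorithm of [1] has $k_i=1$ for all $i$.

For $\mathcal F\subset\mathcal V$, let $\mathcal P(\mathcal F)$ be the class of problems (10), in all dimensions $q$, that satisfy Assumption 4.1 and have $f^i+g^i$ strictly convex on its domain for every $i\notin\mathcal F$. Thus $\mathcal P(\mathcal V)$ is the class of all problems satisfying Assumption 4.1. Let $S^+$ consist of $S$ and its neighbors. We say that $S$ *dominates* $\mathcal F$ if $\mathcal F\subset S^+$.

We now define the weights. Put $U=S^+\setminus S$. For each $u\in U$, choose a neighbor $s(u)\in S$. The edges $\{u,s(u)\}$ form disjoint stars, and the star with center $s$ has leaf set $U_s=\{u:s(u)=s\}$. Write $a_u=a_{u,s(u)}$ and $\kappa=(10\Delta)^{-4}$. We speak of *star weights* if

- $1\le a_u\le1+\Delta\kappa$ for all $u\in U$;
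- $|a_u-a_{u'}|\ge\kappa$ for distinct leaves $u,u'$ of the same star;
- every other edge has weight in $(0,(10\Delta)^{-29}]$.

Such weights exist because $|U_s|\le\Delta$.

*Theorem 4.1:* Let $S,\mathcal F\subset\mathcal V$, and let the gains on $S$ be arbitrary positive numbers.

(i) If $S$ dominates $\mathcal F$, then with any star weights, (11) is convergent for every problem in $\mathcal P(\mathcal F)$.

(ii) If $S$ dominates $\mathcal F$, then for each problem in $\mathcal P(\mathcal F)$, (11) is convergent for all positive weights outside the zero set of a nonzero polynomial. For $q=1$, one polynomial serves all these problems.

(iii) If $S$ does not dominate $\mathcal F$, there is a problem in $\mathcal P(\mathcal F)$ with $q=1$ for which (11) has a nonconstant periodic trajectory for every choice of weights.

The main step is the following lemma.

*Lemma 4.1:* For star weights and any $q$, there are no $d\in\mathbb R^{nq}\setminus\{0\}$ and $\omega>0$ such that $d_i=0$ for $i\notin S^+$ and
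$$(Ld)_S=0,\qquad d_i^{\mathrm T}(L^2d)_i=\omega^2\|d_i\|^2\quad\text{for all }i\in\mathcal V. \tag{12}$$

*Proof:* Suppose that such a pair exists, and put $y=Ld$. Summing (12) gives $\|y\|=\omega\|d\|$. We normalize $\|y\|=1$. All weights are at most $2$, so
$$\omega\le\|L\|\le4\Delta,\qquad \|d\|=1/\omega\ge1/(4\Delta). \tag{13}$$

Write $L=L_0+L_1$, where $L_0$ is the Laplacian of the star edges and $L_1$ is that of the other edges. Denote the weights of $L_1$ by $b_{ij}$. With $\beta=(10\Delta)^{-14}$, we have $\sum_jb_{ij}\le\beta^2/2$ and $\|L_1\|\le\beta^2$. Define
$$e=L_1d,\qquad r_i=d_i^{\mathrm T}(L_1y)_i,\qquad \eta_i=d_i^{\mathrm T}y_i,$$
and, for $u\in U$,
$$z_u=d_u-d_{s(u)},\qquad c_u=d_{s(u)}^{\mathrm T}y_u.$$
Note that $\eta_i=0$ for $i\notin U$. Since $y_S=0$, for $u\in U$ and $s\in S$ we have
$$y_u=a_uz_u+e_u, \tag{14}$$
$$\omega^2\|d_u\|^2=a_u\eta_u+r_u, \tag{15}$$
$$\omega^2\|d_s\|^2=-\sum_{u\in U_s}a_uc_u+r_s. \tag{16}$$

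*Step 1: the weak edges contribute little.* This needs proof, because $\|d\|$ is large when $\omega$ is small. Let $h=\sum_i|\eta_i|$ and $\mathcal E=d^{\mathrm T}L_1d$. Then
$$\sum_ua_u\|z_u\|^2+\mathcal E=d^{\mathrm T}Ld=\sum_u\eta_u\le h. \tag{17}$$
Use the identity
$$r_i=\sum_jb_{ij}(\eta_i-\eta_j)-\sum_jb_{ij}(d_i-d_j)^{\mathrm T}y_j.$$
Since $\sum_{i,j}b_{ij}\|d_i-d_j\|^2=2\mathcal E$ and $\sum_{i,j}b_{ij}\|y_j\|^2\le\beta^2/2$, the Cauchy–Schwarz inequality gives
$$\sum_i|r_i|\le\beta^2h+\beta\sqrt h.$$
By (15), $h\le1+\beta^2h+\beta\sqrt h$, so $h\le2$. Using also $\|e\|^2\le\|L_1\|\mathcal E$, we obtain
$$\sum_i|r_i|\le2\beta,\qquad \|e\|\le\sqrt2\,\beta,\qquad \|z\|\le\sqrt2. \tag{18}$$

*Step 2: an inequality for the centers.* We have $c_u=\eta_u-z_u^{\mathrm T}y_u$. By (14), (17) and (18),
$$\sum_u|c_u|\le4,\qquad \sum_uc_u=\mathcal E-\sum_uz_u^{\mathrm T}e_u\ge-2\beta.$$
Put $M=\omega^2\|d_S\|^2$. Summing (16) over $S$ gives, for every $\nu\ge0$,
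$$M\le\sum_u(\nu-a_u)c_u+2(1+\nu)\beta. \tag{19}$$

*Step 3: there are no low frequencies.* Taking $\nu=1$ in (19) gives $M\le4\Delta\kappa+4\beta\le8\Delta\kappa$. Each star has at most $\Delta$ leaves, so $\|d\|\le\|z\|+2\sqrt\Delta\,\|d_S\|$. By (14), $\|z\|\le1+2\beta$. Therefore
$$1=\omega\|d\|\le(1+2\beta)\omega+2\sqrt{\Delta M}\le(1+2\beta)\omega+0.06/\Delta.$$
Thus $\omega\ge1-0.1/\Delta$. It follows that $\|d\|\le2$ and $a_u-\omega\le0.2/\Delta$. In particular, for each $s\in S$,
$$\sum_{u\in U_s}a_u(a_u-\omega)\le0.4\le\omega^2/2. \tag{20}$$

*Step 4: only resonant leaves can move.* Substitute (14) into (15), solve for $d_u^{\mathrm T}d_{s(u)}$, and insert the result into the definition of $c_u$. This gives
$$c_u=\frac{a_u^2-\omega^2}{a_u}\|d_u\|^2-a_u\|d_{s(u)}\|^2+\theta_u,$$
where $\theta_u=(d_u+d_{s(u)})^{\mathrm T}e_u+r_u/a_u$. By (18) and $\|d\|\le2$, we have $\sum_u|\theta_u|\le10\Delta\beta$.

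Now take $\nu=\omega$ in (19). By (13), $|a_u-\omega|\le4\Delta$ and $2(1+\omega)\le10\Delta$. Hence
$$M+\sum_u(a_u-\omega)^2\,\frac{a_u+\omega}{a_u}\|d_u\|^2\le\sum_ua_u(a_u-\omega)\|d_{s(u)}\|^2+\zeta,$$
where $\zeta=50\Delta^2\beta$. By (20), the sum on the right is at most $M/2$. Therefore
$$\tfrac12M+\sum_u(a_u-\omega)^2\|d_u\|^2\le\zeta.$$
Let $J=\{u\in U:|a_u-\omega|\ge\kappa/2\}$. We conclude that
$$\|d_S\|\le2\sqrt\zeta,\qquad \|d_J\|\le2\sqrt\zeta/\kappa. \tag{21}$$

*Step 5: a single leaf cannot move alone.* The weights in a star are $\kappa$-separated, so each star has at most one leaf outside $J$. The equation $y_s=0$ reads
$$\sum_{u\in U_s}a_ud_u=\Big(\sum_{u\in U_s}a_u\Big)d_s+e_s.$$
Solving it for that leaf in each star gives
$$\|d_{U\setminus J}\|\le2\Delta\|d_S\|+2\sqrt\Delta\,\|d_J\|+\|e\|.$$
With (18) and (21), we get
$$\|d\|\le3\Delta(\|d_S\|+\|d_J\|)+2\beta\le\frac{13\Delta\sqrt\zeta}{\kappa}=\frac{13\sqrt{50}}{1000\,\Delta}<\frac1{10\Delta}.$$
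This contradicts (13). ■

*Proof of Theorem 4.1:* Fix a problem in $\mathcal P(\mathcal F)$ and a point $x^\circ\in\operatorname{ri}X^*$. The cost is separable, so $\mathcal T=\mathcal T_1\times\dots\times\mathcal T_n$, where $\mathcal T_i$ is the space of directions along which $f^i+g^i$ is finite and affine near $x_i^\circ$. These spaces do not depend on the weights, and $\mathcal T_i=\{0\}$ for $i\notin\mathcal F$.

Let $P$ be the orthogonal projector onto $\mathcal T$. Since $\mathcal N\perp\mathcal T$, every hidden mode satisfies
$$0\ne d\in\mathcal T,\qquad PL^2d=\omega^2d,\qquad (Ld)_S=0,\qquad\omega>0. \tag{22}$$

(i) The projector $P$ is block diagonal, so (22) implies (12). It also implies $d_i=0$ for $i\notin S^+$, because $\mathcal F\subset S^+$. By Lemma 4.1, (22) has no solution for star weights. Theorem 3.1(ii) gives convergence.

(ii) Let $H=PL^2P$, and let $\mathcal T'$ be the orthogonal complement of $\mathcal T\cap\ker L$ in $\mathcal T$. This space is independent of the positive weights. It is spanned by the eigenvectors of $H$ with positive eigenvalue. Consider the quadratic form
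$$Q(d)=\sum_{k=0}^{nq-1}\big\|(LH^kd)_S\big\|^2,\qquad d\in\mathcal T'.$$
Let $\pi$ be its determinant in a fixed basis, with $\pi=1$ if $\mathcal T'=\{0\}$. Then $\pi$ is a polynomial in the weights.

By the Cayley–Hamilton theorem, the null space of $Q$ is $H$-invariant. Since $H$ is symmetric, this null space is nontrivial exactly when it contains an eigenvector of $H$, that is, exactly when (22) has a solution. The proof of (i) shows that $\pi\ne0$ at star weights, so $\pi$ is a nonzero polynomial. Wherever $\pi\ne0$, Theorem 3.1(ii) applies. For $q=1$ there are finitely many possible spaces $\mathcal T$, and we take the product of their polynomials.

(iii) Choose $j\in\mathcal F\setminus S^+$. Let $f^j=g^j=0$, and for $i\ne j$ let $f^i(t)=t^2/2$ and $g^i(t)=|t|$. This problem belongs to $\mathcal P(\mathcal F)$, with KKT pair $(0,0)$. For any weights, put $\omega=\|L\mathbf e_j\|>0$ and
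$$x(t)=\varepsilon\,\mathbf e_j\cos\omega t,\qquad \lambda(t)=\varepsilon\omega^{-1}L\mathbf e_j\sin\omega t.$$
Equation (11b) holds because $(L\mathbf e_j)_S=0$. Equation (11a) holds at $j$ because $(L^2)_{jj}=\omega^2$. For small $\varepsilon>0$, it holds at every $i\ne j$ because $\operatorname{prox}_{|\cdot|}$ vanishes on $[-1,1]$. ■

*Corollary 4.1:* The least $|S|$ for which some weights make (11) convergent for all problems satisfying Assumption 4.1 is the domination number of $\mathcal G$.

*Proof:* Apply parts (i) and (iii) of Theorem 4.1 with $\mathcal F=\mathcal V$. ■

The domination number of a connected graph on $n\ge2$ vertices is at most $n/2$ [12], and it is NP-hard to compute [13]. Any maximal independent set is a dominating set.

*Remark 4.1:* The weights matter. On the complete graph, one agent with feedback suffices under star weights. Under unit weights, at least $n-1$ are needed. Indeed, if $i,j\notin S$ are distinct, then $d=\mathbf e_i-\mathbf e_j$ satisfies $Ld=nd$ and $(Ld)_S=0$. It is therefore a hidden mode for $q=1$ and zero costs. ♦

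The last result shows that for $q\ge2$, the exceptional weights in Theorem 4.1(ii) can cover an open set as the problem varies.

*Proposition 4.1:* Let $\mathcal G$ be the path with center $1$ and leaves $2,3$, and let $S=\{1\}$. Whenever $a_{13}/a_{12}\ge2$, there is a problem with $q=2$ satisfying Assumption 4.1 for which (11) is not convergent.

*Proof:* Scaling all weights only rescales $\omega$ in (12), so let $a_{12}=1$ and $a_{13}=a\ge2$. The polynomial
$$2w^2-(2a^2-a+2)w+a^2$$
is positive at $w=0$ and negative at $w=1$. Let $w\in(0,1)$ be a root, and put
$$\rho=\frac{w}{a-1},\qquad \tau=\frac{\rho\,(a-2+2w)}{1-w}.$$
Since $\tau\ge2w\rho\ge\rho^2$, there is $v\in\mathbb R^2$ with $\mathbf e_1^{\mathrm T}v=\rho$ and $\|v\|^2=\tau$. For $d=(\mathbf e_1,\ \mathbf e_1+v,\ \mathbf e_1-v/a)$ we have
$$Ld=(0,\,v,\,-v),\qquad L^2d=((a-1)v,\ v,\ -av).$$
With $\omega^2=w$, the three quadratic equations in (12) are
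$$(a-1)\rho=w,\qquad \rho+\tau=w(1+2\rho+\tau),$$
$$\tau-a\rho=w(1-2\rho/a+\tau/a^2).$$
The first two hold by the definitions of $\rho$ and $\tau$. After substitution, the third becomes $(a+1)[2w^2-(2a^2-a+2)w+a^2]=0$, so it holds as well.

Take $f^i=0$ and $g^i=\operatorname{dist}(\cdot,\mathbb Rd_i)$. The KKT set is symmetric about the origin, so we may choose $(x^\circ,\lambda^\circ)=(0,0)$. Then $\mathcal T=\prod_i\mathbb Rd_i$ and $\mathcal N=\mathcal T^\perp$. By (12), $(d,\omega)$ is a hidden mode, and Theorem 3.1(iii) applies. ■

*Remark 4.2:* The constants in the star weights have not been optimized and are far too small for numerical use. They certify that one choice works for all costs and dimensions, with ratios that need only depend on $\Delta$. For a given problem, Theorem 4.1(ii) allows moderate weights drawn from any density, and convergence then holds with probability one. No convergence rate is claimed in either case. ♦

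## V. Conclusion

This paper has studied the proximal primal-dual flow of [1] with partial derivative feedback, for problems with a KKT pair and initial points in the domain of the cost. The flow has been shown to be convergent exactly when it has no hidden mode. On a connected undirected graph, weights that exclude hidden modes for all costs and all dimensions exist exactly when the agents with feedback form a dominating set. It remains open to characterize the sets that work for every choice of weights, and to quantify the speed lost by removing feedback.
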